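# On Semiseparability of Kernels for Regularized Non-Causal System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-causal simulation-induced (NCSI) kernel of Fang and Chen is built from a nominal model $G$ and an uncertainty profile $b$. They proved that it is semiseparable plus diagonal if $G$ has a finite-dimensional realization with a non-singular causal state matrix. We give necessary and sufficient conditions, for non-zero BIBO stable $G$ and square summable $b$ of infinite support. For rational $G$, a comparison of two degrees decides semiseparability. For general $G$, we assume a factorization of Wiener–Hopf type and a bound $b^2(k+1)\le Cb^2(k)$ for large $k$. We then determine all pairs $(G,b)$ for which the off-diagonal blocks of the kernel have bounded rank. Besides the rational models, there are two explicit families. One of them contains kernels of semiseparability rank one whose nominal model has infinitely many poles.

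## 1 Introduction

The kernel-based regularization method (KRM) estimates an impulse response in a reproducing kernel Hilbert space (RKHS), see [2]. A useful kernel should express what is known about the system, and its matrices should be cheap to factorize. The simulation-induced kernels of Chen [3] meet the first demand by passing a random uncertainty through a nominal model. Chen and Andersen [4] showed that they also meet the second, because they are semiseparable.

Blanken and Oomen [5] applied KRM to non-causal systems, and Fang and Chen [1] introduced the NCSI kernel for that setting. Their theorem on its rank structure [1, Theorem 3.2] assumes a state-space nominal model whose causal state matrix is non-singular. Later, Shen et al. [6] derived numerically stable representations of semiseparable kernels, and Paltorp et al. [7] proved that kernels induced by linear stochastic differential equations are sequentially semiseparable. These results start from a finite-dimensional model or from given generators. We know of no converse that identifies the nominal models which can produce such a structure.

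We prove such a converse here. For a non-zero BIBO stable nominal model and a square summable profile of infinite support, the contributions relative to [1] are the following:

(i) for every rational nominal model, we decide whether the kernel is semiseparable, semiseparable plus diagonal, or neither (Theorem 3.1);

(ii) under a factorization assumption on the model and a one-sided ratio bound on the profile, we classify all NCSI kernels of bounded off-diagonal rank (Theorem 3.2, the main result);

(iii) under the same factorization assumption, we show that the exponential profiles of [1] admit only rational models (Corollary 3.1), whereas changing the variances by a factor of at most two admits irrational models of rank one (Example 4.1).

The factorization exists for every non-zero exponentially decaying impulse response, and the ratio bound holds whenever $b^2$ is eventually non-increasing.

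Two ideas come from other fields. Okounkov [8, Section 2.2.4] observed, for Schur measures, that a symbol with rational logarithmic derivative yields a commutator of finite rank. The same mechanism underlies the sufficiency part of Theorem 3.2. The necessity part attaches an algebraic curve to a family of commuting operators, in the spirit of Burchnall and Chaundy [9].

Section 2 gives the background and states the problem. Section 3 contains the results, Section 4 two examples, and Section 5 the conclusion. Proofs are collected in the appendix.

## 2 Background and Problem Statement

### 2.1 The NCSI Kernel

Let $g_0,b:\mathbb Z\to\mathbb R$ be the nominal impulse response and the uncertainty profile, and put $w=b^2$. The NCSI kernel [1] is
$$K(t,s)=\sum_{k\in\mathbb Z}w(k)\,g_0(t-k)\,g_0(s-k),\qquad t,s\in\mathbb Z. \tag{1}$$
It is the output covariance of the nominal model driven by independent noise of variance $w(k)$. For $g_0\in\ell_1$, we write the nominal model in the delay variable:
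$$G(z)=\sum_{t\in\mathbb Z}g_0(t)z^t,\qquad |z|=1.$$
A kernel is *stable* if its RKHS is contained in $\ell_1(\mathbb Z)$.

### 2.2 Rank Structures

Let $X$ be a matrix indexed by $\mathbb Z\times\mathbb Z$. A *cut* at $j$ splits the indices into those $\le j$, marked $-$, and those $>j$, marked $+$. Thus $X_{+-}=[X(t,s)]_{t>j,\,s\le j}$. Let $r(X)$ be the supremum of $\operatorname{rank}X_{+-}$ over all cuts. The rank of an infinite matrix is the supremum of the ranks of its finite submatrices.

**Definition 2.1.** A kernel $K$ is *extended $p$-semiseparable* if there are real sequences $\mu_i,\nu_i$ with
$$K(t,s)=\sum_{i=1}^p\mu_i(t)\nu_i(s) \tag{2}$$
for all $t\ge s$. It is *extended $p$-semiseparable plus diagonal* if (2) holds for all $t>s$. We omit "extended $p$-" when some finite $p\ge0$ is meant. The kernel is *quasiseparable* if $r(K)<\infty$.

Each of these properties implies the next, and (2) for $t>s$ gives $r(K)\le p$. The weakest already permits factorization of kernel matrices in linear time, once generators are available [7, 10].

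### 2.3 Problem Statement

Suppose that $G$ has a $p$-dimensional realization whose causal state matrix $A_c$ is non-singular. By [1, Theorem 3.2], the kernel (1) is then extended $\bar p$-semiseparable plus diagonal with $\bar p\le p$. We ask:

1) what is the exact condition on a rational model, and is the rank bound attained;
2) is a rational model necessary, and if not, which other models are possible.

## 3 Structural Properties of the NCSI Kernel

### 3.1 Stability

We first fix the natural range of $g_0$ and $b$.

**Proposition 3.1.** *Let $g_0\neq0$, $b\neq0$, and $K(t,t)<\infty$ for all $t$. Then $K$ is stable if and only if $g_0\in\ell_1$ and $b\in\ell_2$.*

This is a small addition to known facts. Although [1, Theorem 3.1] assumes $b\in\ell_1$, its proof uses only $b\in\ell_2$. Necessity rests on the finiteness of the trace of a stable kernel [11].

If $b$ has finite support, then $K$ has finite rank for every $g_0$. We therefore work under the following assumption.

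**Assumption 3.1.** $g_0\in\ell_1\setminus\{0\}$, and $b\in\ell_2$ has infinite support.

### 3.2 Semiseparability for Rational Nominal Models

Write a rational model as
$$G(z)=z^\kappa\frac{P(z)}{Q(z)},\qquad n=\deg P,\quad m=\deg Q, \tag{3}$$
where $\kappa\in\mathbb Z$ and $P,Q$ are coprime real polynomials with $P(0)Q(0)\ne0$.

**Theorem 3.1.** *Let Assumption 3.1 hold and let $G$ be given by (3).*

*(a) $K$ is quasiseparable, with $r(K)\le\max\{m,n\}$.*

*(b) $K$ is semiseparable plus diagonal if and only if $n\le m$, and semiseparable if and only if $n<m$. In both cases one can take $p=m$ in (2).*

*(c) Suppose that $w(k+1)/w(k)\to\lambda\in(0,\infty)$ as $k\to+\infty$ or as $k\to-\infty$. If $\lambda\zeta\zeta'\ne1$ for every zero $\zeta$ of $P$ and every zero $\zeta'$ of $Q$, then $r(K)=\max\{m,n\}$.*

**Remark 3.1.** Under the hypothesis of [1, Theorem 3.2], $G$ has no pole at $0$ or $\infty$. Hence $\kappa\ge0$ and $\kappa+n\le m\le p$, and (b) recovers that theorem. In this situation $n<m$ means $G(0)G(\infty)=0$, so the sufficient condition of [1, Corollary 3.1] is also necessary. Contrary to the remark following that corollary, a singular $A_c$ does not exclude semiseparability. For $0<|a|<1$, every realization of $z^2/(1-az)$ has singular $A_c$, yet the kernel is extended 1-semiseparable.

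### 3.3 Quasiseparability for General Nominal Models

We now drop rationality.

**Assumption 3.2.** On the unit circle,
$$G(z)=c\,z^\kappa A(z)B(1/z),\qquad A(0)=B(0)=1, \tag{4}$$
where $c\ne0$, $\kappa\in\mathbb Z$, and $A,B$ are outer (minimum-phase) functions with absolutely summable Taylor coefficients.

If $G$ has no zeros on the circle, the Wiener–Hopf factorization [12] gives (4) with $A,B$ free of zeros on the closed disk. If $g_0\neq0$ decays exponentially, then $G$ has finitely many zeros on the circle. Dividing them out and absorbing the resulting polynomial into $A$ again gives (4).

**Assumption 3.3.** There is a constant $C$ such that $w(k+1)\le Cw(k)$ for all sufficiently large $k$.

Below, "almost all" means all but finitely many. Rational functions may have complex coefficients, and a power series is rational if it is the Taylor series of a rational function.

**Theorem 3.2.** *Let Assumptions 3.1–3.3 hold. Then $K$ is quasiseparable if and only if at least one of the following holds.*

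*(R) $G$ is rational.*

*(P) There are an integer $L\ge1$ and rational functions $R_0,\dots,R_{L-1}$ such that*
$$w(k)=R_{k\bmod L}(k)\quad\text{for almost all }k\in\mathbb Z,$$
*and the following three series are rational:*
$$A(z)B(z),\qquad \frac{A'(z)}{A(z)},\qquad \frac{A(e^{2\pi i/L}z)}{A(z)}.$$

*(E) There are an integer $L\ge1$, rational functions $R_0,\dots,R_{L-1}$, and numbers $\lambda>0$, $\xi\in\mathbb C$ with $0<|\xi|<1$, such that*
$$w(k)=\lambda^kR_{k\bmod L}(\xi^k)\quad\text{for almost all }k\in\mathbb Z,$$
*and the following three series are rational:*
$$A(z)B(\lambda z),\qquad \frac{A(\xi z)}{A(z)},\qquad \frac{A(e^{2\pi i/L}z)}{A(z)}.$$

Both (P) and (E) contain irrational models, as Section 4 shows. In each case one formula describes both tails of $w$, which is a strong restriction.

### 3.4 Exponential Uncertainty Profiles

The NCSI-FO, NCSI-DC and NCSI-TC kernels of [1] use profiles that are exactly exponential on each half-line. For these profiles, the two theorems combine as follows.

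**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $w(k)=\sigma_c^2\lambda_c^k$ for all large $k$, where $\sigma_c\ge0$ and $0<\lambda_c<1$. Then $K$ is*

- *quasiseparable if and only if $G$ is rational;*
- *semiseparable plus diagonal if and only if $G$ is rational with $n\le m$;*
- *semiseparable if and only if $G$ is rational with $n<m$.*

## 4 Examples with Irrational Nominal Models

For a power series $F=\sum_{i\ge0}F_iz^i$, let $T_F$ be the lower triangular Toeplitz matrix with entries $F_{t-s}$. For a sequence $v$, let $D[v]$ be the diagonal matrix with entries $v(k)$. Comparing entries gives, for $\mu\neq0$,
$$D[\mu^k]\,T_F=T_{F(\mu z)}D[\mu^k],\qquad D[k]\,T_F=T_FD[k]+T_{zF'}. \tag{5}$$
Put $E[v]=T_AD[v]T_B$. In both examples $c=1$ and $\kappa=0$, so Lemma A.2 gives $K=T_B^{\mathsf T}E[w]T_A^{\mathsf T}$ and $r(K)=r(E[w])$. Inverses are taken in the algebra of lower triangular matrices.

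**Example 4.1.** Let $0<\lambda_c,\lambda_a<1$ and $\xi=\lambda_c\lambda_a$, and let $\alpha$ be real with $0<|\alpha|<\lambda_c$. Take
$$w(k)=\frac1{\lambda_c^{-k}+\lambda_a^{k}},\qquad A(z)=\prod_{i\ge0}(1-\alpha\xi^iz),\qquad B(z)=\frac1{A(z/\lambda_c)}.$$
The model $G(z)=A(z)B(1/z)$ has infinitely many poles, and $g_0$ decays exponentially. Up to scaling, $G$ is a generating function of $q$-Bessel functions [13]. This is case (E) with $L=1$. By (5),
$$E[w]^{-1}=D[1/w]-\frac{\alpha}{\lambda_c}\,T_z\,D[\lambda_a^k],$$
which is bidiagonal. Hence, for $t\ge s$,
$$E[w](t,s)=w(t)\prod_{k=s}^{t-1}\frac{\alpha\lambda_a^kw(k)}{\lambda_c}=u(t)v(s)$$
with nowhere vanishing sequences $u,v$. It follows that, for $t\ge s$,
$$K(t,s)=\Big(\sum_{i\ge0}B_i\,u(t+i)\Big)\Big(\sum_{j\ge0}A_j\,v(s-j)\Big).$$
Both series converge absolutely because $E[w]$ has bounded entries. Thus $K$ is extended 1-semiseparable, like the causal DC and TC kernels.

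Now replace $w(k)$ by $\lambda_c^k$ for $k\ge0$ and by $\lambda_a^{-k}$ for $k<0$. No variance changes by more than a factor of two, but $r(K)$ becomes infinite by Corollary 3.1.

**Example 4.2.** Take $w(k)=1/(1+k^2)$, $A(z)=e^{\alpha z}$ and $B(z)=e^{-\alpha z}$, with real $\alpha\ne0$. Then $g_0(t)$ is the Bessel function $J_t(2\alpha)$, and we are in case (P). By (5),
$$E[w]^{-1}=I+(D[k]-\alpha T_z)^2 .$$
This matrix has two subdiagonals, and the outer one equals $\alpha^2$. Since inversion preserves $r$, we get $r(K)=2$. The example reflects the familiar fact, known from the Wannier–Stark ladder, that the translates of a Bessel sequence diagonalize a tridiagonal matrix.

## 5 Conclusion

For stable NCSI kernels with a non-zero nominal model and a profile of infinite support, we found the exact semiseparability condition on a rational model. Under Assumptions 3.2 and 3.3, we also classified the quasiseparable kernels without assuming rationality. Low rank does not require a finite-dimensional model, provided the profile is matched to the model as in (P) or (E). We have not treated models without the factorization (4) or profiles that violate the ratio bound, and we have not tested the estimation performance of the new kernels.

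## Appendix

### A.1 Proof of Proposition 3.1

As in [1], $\sum_{t,s}|K(t,s)|\le\|b\|_2^2\|g_0\|_1^2$, and absolutely summable kernels are stable [2].

Conversely, suppose that the RKHS $\mathcal H$ lies in $\ell_1$. Each rank-one term of (1) is dominated by $K$ in the semidefinite order, so $b(k)g_0(\cdot-k)\in\mathcal H$. Hence $g_0\in\ell_1$.

By the closed graph theorem, $\|f\|_1\le C_0\|f\|_{\mathcal H}$ for some $C_0$. If $u$ has finite support and entries in $\{0,\pm1\}$, then
$$\|Ku\|_{\mathcal H}^2=u^{\mathsf T}Ku\le\|Ku\|_1\le C_0\|Ku\|_{\mathcal H},$$
so $u^{\mathsf T}Ku\le C_0^2$. Averaging over signs and enlarging the support gives $\|b\|_2^2\|g_0\|_2^2=\sum_tK(t,t)\le C_0^2$. ∎

### A.2 Reduction to Triangular Matrices

The lower triangular complex matrices on $\mathbb Z\times\mathbb Z$ form an algebra in which each entry of a product is a finite sum. Such a matrix is invertible if its diagonal has no zeros. At every cut,
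$$(XY)_{+-}=X_{+-}Y_{--}+X_{++}Y_{+-},\qquad (X^{-1})_{+-}=-X_{++}^{-1}X_{+-}X_{--}^{-1}.$$
We use three facts.

**(F1)** Both $r(X+Y)$ and $r(XY)$ are at most $r(X)+r(Y)$. Also, $r(X^{-1})=r(X)$ and $r(D[v])=0$.

**(F2)** A bound $r(X)\le\rho$ is preserved by translating both indices. It is also preserved by entrywise limits, since it states that certain minors vanish.

**(F3)** The block $H_F=(T_F)_{+-}$ is the Hankel matrix $[F_{i+j+1}]_{i,j\ge0}$. If $F$ is rational, Kronecker's theorem [14] says that its rank is the larger of the degrees of the numerator and denominator of $F$, in lowest terms. If $F$ is irrational, no non-trivial finite combination of its rows, or of its columns, has finite support. Indeed, such a combination would be a linear recurrence for all large-index coefficients of $F$.

Let $(\sigma v)(k)=v(k+1)$. For power series $F,\tilde F$, replacing $v$ by $\sigma v$ translates the matrix $T_FD[v]T_{\tilde F}$. Moreover,
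$$(T_FD[v]T_{\tilde F})_{+-}=H_F\,D[v]_{--}(T_{\tilde F})_{--}+(T_F)_{++}D[v]_{++}H_{\tilde F}. \tag{A.1}$$

**Lemma A.1.** *Let $F,\tilde F$ be irrational with constant term 1. If $v$ vanishes on a half-line and $r(T_FD[v]T_{\tilde F})<\infty$, then $v$ has finite support.*

*Proof.* Cut at the end of the half-line. One term of (A.1) vanishes. In the other, the triangular Toeplitz block is invertible. By (F3), the rank of that term is the number of non-zero entries of $v$. ∎

**Lemma A.2.** *Under Assumptions 3.1 and 3.2, $K$ is the translate by $\kappa$ of $c^2\,T_B^{\mathsf T}E[w]T_A^{\mathsf T}$, and $r(K)=r(E[w])$.*

*Proof.* All factors are bounded on $\ell_2(\mathbb Z)$, and convolution operators commute. So the first claim follows from (1) and (4). Since $T_B^{\mathsf T}$ and $T_A^{\mathsf T}$ are upper triangular,
$$(T_B^{\mathsf T}E[w]T_A^{\mathsf T})_{+-}=(T_B^{\mathsf T})_{++}\,E[w]_{+-}\,(T_A^{\mathsf T})_{--}.$$
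By Beurling's theorem [15], multiplication by a bounded outer function has dense range in the Hardy space $H^2$. The left factor is the transpose of multiplication by $B$, so it is injective. After reversing the indices, the right factor is multiplication by $A$, so it has dense range. Neither factor changes the rank. ∎

### A.3 Proof of Theorem 3.1

The factor $z^\kappa$ in (3) only translates $K$, so assume $\kappa=0$. Write $g=g_0$ and $\delta=n-m$. Then $\sum_iQ_ig(t-i)=P_t$, where $P_t=0$ outside $[0,n]$.

The real solutions on $\mathbb Z$ of the homogeneous recurrence form an $m$-dimensional space. Since $Q$ has no zeros on the circle, this space is $\mathcal V_+\oplus\mathcal V_-$, where $\mathcal V_\pm$ consists of the solutions that decay exponentially at $\pm\infty$. Both summands are shift-invariant.

Since $g$ tends to zero at both ends, it agrees with some $f_+\in\mathcal V_+$ on $t>\delta$, and with some $f_-\in\mathcal V_-$ on $t<0$. Put $h_\pm=g-f_\pm$. The recurrence at $t=n$ and at $t=0$ gives
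$$h_+(\delta)=P_n/Q_m\ne0,\qquad h_-(0)=P_0/Q_0\ne0.$$
Expanding the products shows that $K=K_++K_-+Y$, where
$$\begin{aligned}
K_+(t,s)&=\sum_kw(k)f_+(t-k)\big[g(s-k)-1_{k>0}\,f_-(s-k)\big],\\
K_-(t,s)&=\sum_kw(k)\big[g(t-k)-1_{k\le0}\,f_+(t-k)\big]f_-(s-k),\\
Y(t,s)&=\sum_kw(k)h_+(t-k)h_-(s-k).
\end{aligned}$$
In each of the first two series, the terms vanish eventually in one direction and decay exponentially in the other. The third sum is finite.

Let $\phi_i$ be a basis of $\mathcal V_+$. Shift invariance gives $f_+(t-k)=\sum_i\mu_i(t)\phi_i(-k)$ for suitable $\mu_i$, so $K_+$ has rank at most $\dim\mathcal V_+$. Likewise $K_-$ has rank at most $\dim\mathcal V_-$. Hence $K-Y$ has the form (2) with $p=m$ for all $t,s$. The supports of $h_\pm$ give
$$Y(t,s)=0\quad(t-s>\delta),\qquad Y(s+\delta,s)=w(s)h_+(\delta)h_-(0). \tag{A.2}$$
Thus $r(Y)\le\max\{\delta,0\}$. This proves (a) and the sufficiency in (b).

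For the necessity in (b), it suffices to show that (2) cannot hold on the whole region $t-s\ge\delta$ with finite $p$. Otherwise $Y$ would agree there with a matrix $Z$ of finite rank. Choose $s_1<\dots<s_N$ in the support of $w$. By (A.2), the matrix $[Z(s_i+\delta,s_j)]_{i,j=1}^N$ is upper triangular with non-zero diagonal. Since $N$ is arbitrary, this is a contradiction.

For (c), use the factorization (4) with
$$A(z)=\frac{\prod_{|\zeta|\ge1}(1-z/\zeta)}{\prod_{|\zeta'|>1}(1-z/\zeta')},\qquad B(z)=\frac{\prod_{|\zeta|<1}(1-\zeta z)}{\prod_{|\zeta'|<1}(1-\zeta'z)},$$
where $\zeta$ and $\zeta'$ run over the zeros of $P$ and $Q$, with multiplicity. The sequences $\sigma^jw/w(j)$ converge pointwise to $\lambda^k$ as $j$ tends to the relevant end. By Lemma A.2, (F2) and (5),
$$r(K)\ge r(E[\lambda^k])=r(T_{A(z)B(\lambda z)}).$$
The hypothesis excludes cancellation in $A(z)B(\lambda z)$. By (F3), the right side is $\max\{m,n\}$. ∎

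### A.4 An Algebra of Sequences

For a power series $A$ with $A(0)=1$, define
$$\Phi[e]=T_AD[e]T_A^{-1},\qquad \mathcal R=\{e:\mathbb Z\to\mathbb C\ :\ r(\Phi[e])<\infty\}.$$
By (F1) and (F2), $\mathcal R$ is a shift-invariant algebra under pointwise operations. It contains the constants, all finitely supported sequences, and the reciprocal of each of its nowhere vanishing elements. It also contains any pointwise limit of sequences $e$ for which $r(\Phi[e])$ stays bounded.

**Lemma A.3.** *Let $A$ be irrational. Suppose that some $d\in\mathcal R$ tends to $0$ as $k\to-\infty$ and is non-zero for all large $k$. Then $d$ takes each value only finitely often. Moreover, there are $L\ge1$ and a sequence $x$, either $x(k)=k$ or $x(k)=\xi^k$ with $0<|\xi|<1$, such that:*

*(a) $\mathcal R$ contains $x$ and all $L$-periodic sequences;*

*(b) for each $e\in\mathcal R$ there are rational functions $R_i$ with $e(k)=R_{k\bmod L}(x(k))$ for almost all $k$.*

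*Proof.* By Lemma A.1, applied to $A$ and $1/A$,

$(*)$ two elements of $\mathcal R$ that agree on a half-line agree at almost all $k$.

Let $\bar{\mathcal R}$ be the quotient of $\mathcal R$ by the finitely supported sequences.

*Step 1: $\bar{\mathcal R}$ contains the field $\mathbb F=\mathbb C(d)$.* Fix $\gamma\in\mathbb C$, and let $\epsilon\to0$ through non-zero values outside the countable set $\{\gamma-d(k)\}$. The sequences $e_\epsilon=\epsilon/(d-\gamma+\epsilon)$ satisfy $r(\Phi[e_\epsilon])\le r(\Phi[d])$. They converge pointwise to the indicator of $\{k:d(k)=\gamma\}$, which therefore lies in $\mathcal R$.

This level set misses a left half-line if $\gamma\ne0$, and a right half-line if $\gamma=0$. By $(*)$ it is finite. So each non-zero polynomial in $d$ has finitely many zeros and is invertible in $\bar{\mathcal R}$. In particular, $d$ is transcendental over $\mathbb C$.

*Step 2: $\bar{\mathcal R}$ has finite dimension over $\mathbb F$.* Cut at $0$ and let $H=H_{1/A}$. Regard its columns as sequences on $k\ge1$. Let $M_h$ be the span of the columns with indices $-h<s\le0$, and let $M=\bigcup_hM_h$. By (F3), $\dim M_h=h$, and no non-zero element of $M$ has finite support.

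For $e\in\mathcal R$, the identity $D[e]T_{1/A}=T_{1/A}\Phi[e]$ gives
$$D[e]_{++}H=H\,\Phi[e]_{--}+(T_{1/A})_{++}\Phi[e]_{+-}.$$
Let $V_e$ be the column span of the last term. Since $\Phi[e]_{--}$ is lower triangular,
$$eM_h\subset M_h+V_e\ \text{ for all }h,\qquad \dim V_e\le r(\Phi[e]). \tag{A.3}$$

The sequences on $k\ge1$, taken modulo finitely supported ones, form an $\bar{\mathcal R}$-module and hence an $\mathbb F$-vector space. The space $M$ embeds in it. Suppose that $y_1,\dots,y_l\in M_h$ are independent over $\mathbb F$. Then the $lN$ sequences $d^iy_j$, $0\le i<N$, are independent over $\mathbb C$. By (A.3) they lie in
$$M_h+V_d+dV_d+\dots+d^{N-1}V_d .$$
Thus $lN\le h+N\,r(\Phi[d])$ for every $N$, and so $l\le r(\Phi[d])$. The $\mathbb F$-span $\mathbb FM$ is therefore finite-dimensional.

Among the complex subspaces $M'\subset M$ of finite codimension, choose one for which $\mathcal M=\mathbb FM'$ has the least dimension. For $e\in\mathcal R$, the subspace
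$$M''=\{y\in M':ey\in M'\}$$
has finite codimension in $M$, by (A.3). Minimality gives $\mathbb FM''=\mathcal M$, and hence $e\mathcal M\subset\mathcal M$.

Suppose that $e\mathcal M=0$. For $y\in M''$, the sequence $ey$ lies in $M$ and has finite support, so it is zero. Hence $D[e]_{++}H$ has finite rank. By (F3), $e$ vanishes on a right half-line, and by $(*)$ it is zero in $\bar{\mathcal R}$. Thus $\bar{\mathcal R}$ embeds in the finite-dimensional algebra $\operatorname{End}_{\mathbb F}\mathcal M$.

*Step 3: residue classes.* The commutative algebra $\bar{\mathcal R}$ has no non-zero nilpotents. By Step 2, it is a finite product of finite extensions of $\mathbb F$. The shift permutes its primitive idempotents.

Let $\chi$ be one of them, represented by a $\{0,1\}$-valued sequence, and let $L$ be the length of its orbit. Then $\chi(k+L)=\chi(k)$ for almost all $k$. As $j\to+\infty$, the sequences $\sigma^{Lj}\chi$ converge to an $L$-periodic element of $\mathcal R$ that agrees with $\chi$ on a right half-line. By $(*)$, we may take $\chi$ to be $L$-periodic.

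Its $L$ shifts are distinct primitive idempotents, so they have disjoint supports. They are therefore the indicators of the $L$ residue classes. We take $\chi=1_{L\mathbb Z}$.

*Step 4: the curve.* The field $\mathbb F_0=\chi\bar{\mathcal R}$ is a finite extension of a rational function field. Hence it is the field of meromorphic functions on a compact Riemann surface $\mathcal C$, and its automorphism $\sigma^L$ has the form $e\mapsto e\circ\tau$ for an automorphism $\tau$ of $\mathcal C$; see [16].

The complement of the poles of $\chi d$ is an affine curve. Let $e_1=\chi d,e_2,\dots,e_N$ generate its coordinate ring. The finitely many defining relations hold at almost all $k\in L\mathbb Z$. For those $k$, the values $e_1(k),\dots,e_N(k)$ are the coordinates of a point $p_k$ of the curve.

Every $e\in\mathbb F_0$ is a quotient of polynomials in the $e_i$. The denominator is invertible in $\mathbb F_0$, so it is non-zero at almost all $k\in L\mathbb Z$. Hence $e(k)=e(p_k)$ for almost all such $k$. Applying this to $\sigma^Le_1,\dots,\sigma^Le_N$ gives
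$$p_{k+L}=\tau(p_k)\quad\text{for almost all }k\in L\mathbb Z .$$

Fix a sufficiently negative $k_0\in L\mathbb Z$ with $d(k_0)\ne0$. Then
$$e_1(\tau^{-j}p_{k_0})=d(k_0-Lj)\to0\ne e_1(p_{k_0}),$$
so $p_{k_0}$ is not recurrent under $\tau^{-1}$. Under an isometry of a compact metric space, every point is recurrent. Therefore $\tau$ preserves no Riemannian metric on $\mathcal C$.

This excludes positive genus, where automorphisms preserve the flat or hyperbolic metric. It also excludes Möbius maps conjugate to rotations. So $\mathcal C$ is the sphere, and $\tau$ is conjugate to a non-zero translation or to a multiplication by a number of modulus less than one. In a suitable coordinate $y$, we have $\mathbb F_0=\mathbb C(y)$ and
$$\sigma^Ly=y+L\chi\qquad\text{or}\qquad\sigma^Ly=\xi^Ly,\quad 0<|\xi|<1 .$$

*Step 5: one formula for both tails.* Represent $y$ by a sequence supported on $L\mathbb Z$. For large $k\in L\mathbb Z$, it equals $k+\gamma$ in the first case, and $\gamma\xi^k$ with $\gamma\ne0$ in the second. Put $x(k)=k$ or $x(k)=\xi^k$, respectively. As $j\to+\infty$, the sequences
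$$\sigma^{Lj}y-(Lj+\gamma)\chi\qquad\text{or}\qquad\gamma^{-1}\xi^{-Lj}\sigma^{Lj}y$$
converge pointwise to $x\chi$, with $r(\Phi[\cdot])$ bounded. Thus $x\chi\in\mathcal R$.

By $(*)$, $y$ equals $(x+\gamma)\chi$ or $\gamma x\chi$ in $\bar{\mathcal R}$, so $\mathbb F_0=\mathbb C(x\chi)$. Each shift of $x$ is a non-constant affine function of $x$. Shifting to the other residue classes therefore proves (a) and (b). ∎

### A.5 Proof of Theorem 3.2 and Corollary 3.1

*Sufficiency.* Case (R) is Theorem 3.1(a). Put $x(k)=k$ and $\lambda=1$ in case (P), and $x(k)=\xi^k$ in case (E). By (5),
$$\Phi[\mu^k]=T_{A(z)/A(\mu z)}D[\mu^k],\qquad \Phi[k]=D[k]-T_{zA'/A},\qquad E[\lambda^k]=T_{A(z)B(\lambda z)}D[\lambda^k]. \tag{A.4}$$
By (F3), $r(E[\lambda^k])<\infty$, and $\mathcal R$ contains $x$ and $e^{2\pi ik/L}$. Hence it contains all $L$-periodic sequences. Since $x$ is injective, $\mathcal R$ also contains every rational function of $x$, defined arbitrarily at its finitely many poles. So $\lambda^{-k}w\in\mathcal R$. The identity
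$$E[w]=\Phi[\lambda^{-k}w]\,E[\lambda^k]$$
and Lemma A.2 now give $r(K)<\infty$.

*Necessity.* Suppose that $G$ is irrational and $\rho=r(K)=r(E[w])<\infty$.

*Step 1: both $A$ and $B$ are irrational.* By (4), at least one is. If $B$ were rational, then $r(T_AD[w])<\infty$ by (F1). But by (F3), the block $H_AD[w]_{--}$ has rank equal to the number of support points of $w$ to the left of the cut. This number has no finite bound as the cut varies. If $A$ were rational, the same argument would apply to $D[w]_{++}H_B$.

*Step 2: the ratios $w(k+1)/w(k)$ are bounded away from zero for large $k$.* By Lemma A.1, $w$ does not vanish on a half-line. Assumption 3.3 then implies $w(k)>0$ for all $k\ge k_1$, for some $k_1$.

Suppose that $w(j_i+1)/w(j_i)\to0$ with $j_i\to+\infty$, and put $v_i=\sigma^{j_i}w$. For fixed $s\le0<k$ and large $i$,
$$\frac{v_i(k)}{v_i(s)}\le C^{k-s-1}\frac{v_i(1)}{v_i(0)}\to0 .$$
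By (A.1) at the cut $0$, the matrix
$$H_AD[v_i]_{--}+(T_A)_{++}D[v_i]_{++}H_B\,(T_B)_{--}^{-1}$$
has rank at most $\rho$. Fix a finite submatrix and divide its column $s$ by $v_i(s)$. Each entry of the second term becomes a fixed finite combination of the above ratios. So the submatrix converges to the corresponding submatrix of $H_A$. This gives $\operatorname{rank}H_A\le\rho$, contradicting Step 1.

*Step 3: a decaying element of $\mathcal R$.* Since $w(k)\to0$, there are $j_i\to+\infty$ with
$$w(j_i)=\min_{k_1\le k\le j_i}w(k).$$
By Step 2 and Assumption 3.3, a subsequence of $\sigma^{j_i}w/w(j_i)$ converges pointwise to a positive sequence $v$. The choice of $j_i$ gives $v(k)\ge1$ for $k\le0$, and (F2) gives $r(E[v])\le\rho$.

Put $d=w/v$. Then $\Phi[d]=E[w]E[v]^{-1}$, so $d\in\mathcal R$. Also $0\le d(k)\le w(k)$ for $k\le0$, and $d(k)>0$ for $k\ge k_1$. Lemma A.3 applies and provides $L$ and $x$.

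*Step 4: identification of $v$.* Since $\Phi[\sigma v/v]=E[\sigma v]E[v]^{-1}$, we have $\sigma v/v\in\mathcal R$. As $d$ has finitely many zeros, the ratio
$$\frac{\sigma w}{w}=\frac{\sigma d}{d}\cdot\frac{\sigma v}{v}$$
agrees at almost all $k$ with an element of $\mathcal R$. It is bounded for large $k$. By Lemma A.3(b), it therefore converges as $k\to+\infty$ along each residue class modulo $L$. Consequently
$$\frac{v(k+1)}{v(k)}=\lim_i\frac{w(j_i+k+1)}{w(j_i+k)}$$
is $L$-periodic. Thus $v(k)=\lambda^kv_0(k)$, with $\lambda>0$ and $v_0$ positive and $L$-periodic.

By Lemma A.3(a), $v_0$ and $1/v_0$ belong to $\mathcal R$. Hence $E[\lambda^k]=\Phi[1/v_0]E[v]$ has finite $r$, and $\lambda^{-k}w=v_0d\in\mathcal R$. Lemma A.3(b) gives
$$w(k)=\lambda^kR_{k\bmod L}(x(k))\quad\text{for almost all }k. \tag{A.5}$$
If $x(k)=k$, then $\lambda=1$, because $w$ has infinite support and tends to zero at both ends.

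Finally, $r(E[\lambda^k])<\infty$, and both $x$ and $e^{2\pi ik/L}$ lie in $\mathcal R$. By (A.4) and (F3), these are the three rationality conditions of (P) or (E). This proves Theorem 3.2. ∎

*Proof of Corollary 3.1.* Assumption 3.3 holds. Suppose that (P) or (E) holds, so that $w$ has the form (A.5). On each residue class, the relation $w(k+L)=\lambda_c^Lw(k)$ for large $k$ is an equality of rational functions at infinitely many points $x(k)$. It is therefore an identity, and it also holds for all sufficiently negative $k$.

Since $w$ is bounded and $\lambda_c<1$, the sequence $w$ vanishes on a left half-line. Then every $R_i$ is zero and $w$ has finite support, contrary to Assumption 3.1. So only case (R) is possible, and Theorem 3.1 completes the proof. ∎
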